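# Containing an explosive epidemic: SIR dynamics with Vaccination in a scale-free Configuration Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Markovian SIR epidemic on a configuration multigraph with $n$ nodes and i.i.d. degrees of law $p_k\sim c_pk^{-\tau}$, with $2<\tau<3$ and a polynomially small relative error. A vaccination campaign starts together with the epidemic and never stops. It reaches each susceptible of degree $k$ at rate $\nu k^a$, where $a>0$. We prove that $o(n)$ random initial infectives always cause $o(n)$ infections if and only if $a>3-\tau$, or $a=3-\tau$ and $\nu$ is at least an explicit rate $\nu_c$.

When the campaign fails, we find how many initial infectives defeat it. For $a<3-\tau$ this number is a power of $\log n$, and we compute the limiting outbreak probability. For $a=3-\tau$ it is $n^\beta$, with $\beta$ depending continuously on $\nu$, and the limiting final size is a strictly increasing function of a $\beta$-stable variable. In both cases the fluid equations have a continuum of solutions leaving the disease-free state, and we determine which ones the epidemic selects.

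**Keywords** SIR-V · configuration model · scale-free networks · explosion · phase transition

## 1 Introduction

The spread of an SIR epidemic on a large Configuration Model can be summarized by a few differential equations. They were proposed by Volz [15] and proved by Decreusefond, Dhersin, Moyal and Tran [6]. Janson, Luczak and Windridge [12] obtained them under much weaker moment assumptions.

Ferreyra, Jonckheere and Pinasco [10] added a vaccination process that runs during the epidemic, at rate $\pi_t\xi(k)$ for a susceptible of degree $k$. They derived the fluid limit for degrees with a finite fifth moment and a positive initial proportion of infectives. Their simulations compare constant and degree-proportional vaccination on several networks, including power laws with an exponential cut-off.

Without a cut-off, a different problem appears. When the degrees follow a power law with exponent $\tau\in(2,3)$, the early epidemic is explosive [2,3], and it can reach a positive proportion of the population in a time that does not grow with $n$. A campaign with bounded mean rate has vaccinated almost nobody at small times, although it may already have reached the largest hubs. We therefore ask: *can a campaign that has no head start contain an explosive epidemic, and if it cannot, how many initial cases does it withstand?*

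Most results on the protection of heterogeneous networks concern immunization completed before the outbreak. This is the case for targeted and acquaintance vaccination [4,5,13], and for the degree cut-offs found by Fernley and Jacob [9] for the contact process on power-law trees. Deijfen and van der Hofstad [7] study a race on the same graphs as ours, but between two infections.

The closest precedent for our rates is the work of Dezső and Barabási [8], a mean-field SIS model in which nodes are cured at a rate proportional to $k^a$. Computations of that kind are governed by the moment $\sum_kp_kk^{2-a}$, which is finite exactly when $a>3-\tau$. The same exponent appears here, but the moment does not decide the problem. At $a=3-\tau$ it is infinite, and a fast enough campaign still succeeds.

It was noted in [12, Theorem 2.9] that, without a second moment, the limiting solution may leave the disease-free state in finite time. In the absence of vaccination these solutions are time shifts of one another and have the same final size. With vaccination they have different final sizes, so the choice among them decides the outcome. We describe this choice and obtain critical numbers of initial infectives that tend to infinity but are $o(n)$. Such thresholds are known for bootstrap percolation on power-law graphs [1], where a node needs several infected neighbors. Here one infected neighbor is enough.

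### 1.1 Organization of the paper and main contributions

Section 2 defines the model.

In Section 3 we show that every limit point of the epidemic solves a two-dimensional system that is singular at $t=0$ (Theorem 1). We then classify the solutions of this system.

Section 4 contains the main results. Theorem 2 shows that containment holds exactly when $a>3-\tau$, or $a=3-\tau$ and
$$\nu\ge\nu_c=\frac{r\,c_p}{(\tau-2)\mu},$$
where $r$ is the contagion rate and $\mu$ the mean degree. It also gives the order of the final size for a small initial proportion of infectives. In the remaining cases, Theorem 3 shows that the critical number of initial infectives is
$$n^{\nu/(\nu+(\tau-2)\nu_c)}\quad\text{if }a=3-\tau,\qquad (\log n)^{a/((3-\tau)(3-\tau-a))}\quad\text{if }0<a<3-\tau,$$
and identifies the limit law at these scales.

Section 5 interprets the results and gives a criterion for general vaccination rates. Section 6 concludes, and the probabilistic proofs are collected in Section 7.

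## 2 Model Setting and notation

**Configuration Model Graph.** The degrees $d_1,\dots,d_n\ge1$ are independent with law
$$p_k=c_pk^{-\tau}\big(1+O(k^{-\eta_0})\big),\qquad 2<\tau<3,\quad c_p,\eta_0>0.$$
If their sum is odd, we add one to $d_1$. Half-edges are matched uniformly, and loops and multiple edges are kept. We write $\mu=\sum_kkp_k$, and $q_k=kp_k/\mu$ for the size-biased law. We set
$$b=3-\tau\in(0,1),\qquad \nu_c=\frac{rc_p}{(1-b)\mu},\qquad\text{so that}\qquad rq_k=(1-b)\nu_c\,k^{b-2}\big(1+O(k^{-\eta_0})\big).\tag{1}$$
Without loss of generality $\eta_0<b$.

**Epidemic dynamics and vaccination.** An infected node transmits along each of its edges at rate $r>0$ and recovers at rate $\gamma\ge0$. We put $\omega=r+\gamma$. A susceptible of degree $k$ is vaccinated at rate
$$\lambda_k=\nu\,\xi(k)>0,\qquad \xi(k)=k^a\ \text{ for all large }k,\qquad a,\nu>0.$$
Recovered and vaccinated nodes are immune forever. These are the dynamics of [10] with the control $\pi_t\equiv\nu$.

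At time $0$ the nodes $1,\dots,m$, called *seeds*, are infected, and the others are susceptible. Here $m=m_n\ge1$. We denote by $Z_t$ the number of nodes infected up to time $t$, seeds included. The campaign **contains** the epidemic if $Z_\infty/n\to0$ in probability whenever $m=o(n)$.

**Monotonicity.** Sample in advance a vaccination time and an infectious period for each node, and a transmission delay for each oriented edge. Call a path from a seed admissible if each delay is shorter than the infectious period of the sender, and each non-seed node is reached before its vaccination time. By induction along the path, a node is eventually infected if and only if it is the end of an admissible path. Hence $Z_\infty$ is stochastically increasing in $m$ and decreasing in $(\lambda_k)$.

**Scaling limits.** As in [12], we reveal the edges during the epidemic. Each free (unmatched) half-edge of an infected node fires at rate $r$ and is matched to another free half-edge, chosen uniformly. If that half-edge belongs to a susceptible node, the node becomes infected. Let $X_t$ be the number of free half-edges, and $Y_t$ the number of them attached to infected nodes. We define
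$$Q_t=\int_0^t\frac{rY_s}{X_s-1}\,ds\le2rt,\qquad u^n_t=1-e^{-Q_t},\qquad y^n_t=\frac{e^{Q_t}Y_t}{n\mu}.$$

The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## 3 Results

### 3.1 Large graph limit

For $t>0$ and $u\in[0,1)$ let
$$h(t,u)=\sum_{k\ge2}q_k(k-1)(1-u)^{k-2}e^{-\lambda_kt}.$$
Given $\varepsilon\in[0,1/2]$, consider the system
$$\dot u=ry,\qquad \dot y=\big((1-\varepsilon)\,r\,h(t,u)-\omega\big)y,\qquad u(0)=0,\quad y(0)=\varepsilon.\tag{2}$$
A *solution* is a continuous map $(u,y):[0,\infty)\to[0,1)\times[0,\infty)$ with these initial values that satisfies the equations for $t>0$. The equation for $y$ is linear in $y$, so either $y\equiv0$ or $y>0$ on $(0,\infty)$. With $V^{(k)}$ exponential of rate $\lambda_k$, we put
$$\zeta_u(t)=\varepsilon+(1-\varepsilon)\sum_kp_k\,\mathbb E\big[1-(1-u(t\wedge V^{(k)}))^k\big],\qquad t\in[0,\infty].$$

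**Theorem 1.** *Suppose that $m/n\to\varepsilon\in[0,1/2]$. Then $(u^n,y^n,Z/n)$ is tight in the Skorokhod space. Along any subsequence on which it converges in law, the limit is almost surely of the form $(u,y,\zeta_u)$, where $(u,y)$ is a solution of (2), and $Z_\infty/n$ converges jointly to $\zeta_u(\infty)$.*

The proof is in Section 7.2.

*Remark 1.* With $g(\alpha,\theta)=\sum_kp_k\alpha^k\theta^{\xi(k)}$ we have $\mu h(t,u)=\partial_{\alpha\alpha}g(1-u,e^{-\nu t})$. Setting $\alpha=1-u$, $p^I=y/\alpha$ and $p^S=(1-\varepsilon)\partial_\alpha g/(\mu\alpha)$ turns (2) into the equations for $\alpha$ and $p^I$ in [10]. The difference is that now $h(t,0)\to\infty$ as $t\to0$, so the system is not Lipschitz.

### 3.2 Closed system

We will use the notation
$$D(t,u)=h(t,0)-h(t,u),\qquad \Phi(t)=\exp\Big(r\int_1^th(s,0)\,ds\Big),$$
$$\sigma=\frac{1+b}a,\qquad \kappa=\frac{(1-b)\nu_c}{b\,\nu},\qquad B=\frac{(1-b)\nu_c\,\Gamma(b/a)}{(b-a)\,\nu^{b/a}}\quad(\text{for }a<b).$$
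The function $\Phi$ is increasing, and it is bounded because $\inf_k\lambda_k>0$.

**Lemma 1.** *Let $0<t\le1$ and $0\le u<1$.*

*(a) We have $\sum_kq_k\min(1,ku)\le Cu^{1-b}$, and $\sum_kq_kk^je^{-\lambda_kt}\le Ct^{-(j-1+b)/a}$ for $j=1,2,3$. In particular, $0\le\partial_uD(t,u)\le Ct^{-\sigma}$.*

*(b) If $a>b$, then $\Phi(0+)>0$. If $a=b$, then $rh(t,0)\sim\kappa/t$ and $\Phi(t)\sim\phi\,t^\kappa$ as $t\to0$, for some $\phi>0$. If $a<b$, then $-\log\Phi(t)\sim Bt^{1-b/a}$.*

*(c) If $a\le b$ and $M>0$, there are $c>0$ and $t_*\in(0,1]$ such that $\partial_uD(t,u)\ge ct^{-1-1/b}$ whenever $t\le t_*$ and $u\le Mt^{1/b}$.*

*Proof.* Part (a) follows from (1) by comparing sums with integrals.

The function $k\mapsto k^{b-1}e^{-\nu tk^a}$ is decreasing, so its sum differs from its integral by $O(1)$. By (1),
$$rh(t,0)=\frac{(1-b)\nu_c\,\Gamma(b/a)}{a}\,(\nu t)^{-b/a}+O\big(t^{-(b-\eta_0)/a}\big).$$
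Integrating gives (b).

For (c), keep only the terms $t^{-1/b}\le k\le2t^{-1/b}$ in $\partial_uD=\sum_kq_k(k-1)(k-2)(1-u)^{k-3}e^{-\lambda_kt}$. In these terms the last two factors are bounded below. ∎

**Proposition 1.** *For each $\varepsilon\in[0,1/2]$, system (2) has a solution $(\bar u_\varepsilon,\bar y_\varepsilon)$ such that $u\le\bar u_\varepsilon$ for every solution. It is the only solution if $\varepsilon>0$, and $\bar u_\varepsilon\downarrow\bar u_0$ as $\varepsilon\downarrow0$. Every solution satisfies*
$$y\le\varepsilon+Cu^{1-b},\qquad u(t)\le C(\varepsilon t+t^{1/b}).\tag{3}$$

*Proof.* For nondecreasing $u:[0,\infty)\to[0,1]$ define
$$F_u(t)=\sum_{k\ge2}q_k\,\mathbb E\big[1-(1-u(t\wedge V^{(k)}))^{k-1}\big],\qquad \mathcal T_\varepsilon u(t)=r\int_0^te^{-\omega s}\big(\varepsilon+(1-\varepsilon)F_u(t-s)\big)ds.$$
The function $\mathcal T_\varepsilon u$ is nondecreasing, Lipschitz and at most $1-e^{-\omega t}$. If $u$ is absolutely continuous and $u(0)=0$, Tonelli's theorem gives $F_u(t)=\int_0^th(s,u)\dot u\,ds$. So (2) is equivalent to $u(0)=0$ and
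$$\dot u/r=y=\varepsilon+(1-\varepsilon)F_u-\omega u/r,\tag{4}$$
that is, to $u=\mathcal T_\varepsilon u$.

The operator is increasing in $u$ and in $\varepsilon$, and continuous under pointwise limits. Its iterates starting from the constant $1$ therefore decrease to the largest fixed point $\bar u_\varepsilon$. As $\varepsilon\downarrow0$, these fixed points decrease to a fixed point of $\mathcal T_0$ that dominates $\bar u_0$, and hence equals it.

For any solution with $y\not\equiv0$,
$$\frac d{dt}\log\frac y{\bar y_\varepsilon}=(1-\varepsilon)\,r\big(h(t,u)-h(t,\bar u_\varepsilon)\big)\ge0.\tag{5}$$
If $\varepsilon>0$, the ratio starts at $1$. Then $y\ge\bar y_\varepsilon$, which forces $u=\bar u_\varepsilon$.

Finally, (4) and Lemma 1(a) give the first bound in (3). It implies $u(t)\le rt(\varepsilon+Cu(t)^{1-b})$, and the second bound follows. ∎

We write $\rho(\varepsilon)=\zeta_{\bar u_\varepsilon}(\infty)$ and $\rho_0=\rho(0)$. By Proposition 1, $\rho(\varepsilon)\downarrow\rho_0$ as $\varepsilon\downarrow0$.

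To a nonzero solution we associate
$$\ell(t)=\frac{e^{\omega t}y(t)}{\Phi(t)^{1-\varepsilon}},\qquad\text{which satisfies}\qquad\dot\ell=-(1-\varepsilon)\,r\,D(t,u)\,\ell.\tag{6}$$
Since $\ell$ is nonincreasing and $e^{\omega t}y$ is nondecreasing,
$$c\,\ell(t)\int_0^t\Phi(s)\,ds\le u(t)\le C\,t\,\Phi(t)^{1-\varepsilon}\ell(t),\qquad 0<t\le1.\tag{7}$$
For each fixed $t_*\in(0,1]$, uniformly over $\varepsilon$ and over nonzero solutions, it follows that
$$\zeta_u(\infty)\asymp\ell(t_*).\tag{8}$$
Indeed, $cu(t_*)\le\zeta_u(\infty)\le\varepsilon+\mu u(\infty)$. Moreover $\varepsilon\le e^{\omega}y(t_*)$, and $y(t)\le Ce^{-\omega t}\ell(t_*)$ for $t\ge t_*$.

We now describe all the solutions that start from the disease-free state, under the condition
$$a<b,\qquad\text{or}\qquad a=b\ \text{ and }\ \nu<\nu_c.\tag{F}$$

**Proposition 2.** *Assume (F) and $\varepsilon=0$. For every $w\in[0,\infty]$ there is exactly one solution $(u_w,y_w)$ with*
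$$\lim_{t\to0}y(t)/\Phi(t)=w,$$
*and there are no other solutions. The final size $\mathcal R(w)=\zeta_{u_w}(\infty)$ is a continuous, strictly increasing bijection from $[0,\infty]$ onto $[0,\rho_0]$. In particular, $\rho_0>0$.*

*Proof.* By (6), every solution has a parameter $w=\ell(0+)\in[0,\infty]$, and $w=0$ only for the zero solution. If $a=b$, the inequality $\nu<\nu_c$ is equivalent to $\kappa>1/b-1=\sigma-2$. So under (F), Lemma 1(b) gives $\Phi(0+)=0$ and
$$G(t):=\int_0^ts^{1-\sigma}\Phi(s)\,ds<\infty.\tag{9}$$

*Finite parameters.* On an interval $[0,\delta]$, solutions with parameter $w\in(0,\infty)$ correspond to fixed points in $C([0,\delta],[0,w])$ of
$$\ell\mapsto w\exp\Big(-r\int_0^{\cdot}D(s,u^\ell(s))\,ds\Big),\qquad u^\ell(t)=r\int_0^te^{-\omega s}\Phi(s)\ell(s)\,ds.$$
We have $|u^\ell(s)-u^{\ell'}(s)|\le rs\Phi(s)\|\ell-\ell'\|_\infty$. By Lemma 1(a), the map has Lipschitz constant at most $CwG(\delta)$, so it is a contraction for small $\delta$. The local solution extends uniquely to all times, because (2) is locally Lipschitz for $t>0$, and (4) gives $y\le1$ and $u\le1-e^{-\omega t}$.

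*Order.* Let $u,u'$ have parameters $w<w'$. Then $u<u'$ at small positive times. At a first positive time $t_1$ of equality we would have $F_u<F_{u'}$ on $(0,t_1)$, and so $\mathcal T_0u(t_1)<\mathcal T_0u'(t_1)$, a contradiction. Thus $u<u'$ on $(0,\infty)$. It follows that $\bar u_0$ has parameter $\infty$.

*Infinite parameter.* We first show that
$$u(t)=o(t^{1/b})\ \text{ as }t\to0\quad\Longrightarrow\quad w<\infty.\tag{10}$$
Assume $u=o(t^{1/b})$. If $a=b$, Lemma 1(a,b) gives $t\,rh(t,u(t))\to\kappa$. If $a<b$, keeping the terms $k\le Lt^{-1/b}$ gives $\liminf t\,rh(t,u(t))\ge(1-b)\nu_cL^b/b$ for every $L$. In both cases there is $\kappa'>\sigma-2$ such that $\dot y\ge\kappa'y/t$ for small $t$. Then $y=O(t^{\kappa'})$, and $D(t,u(t))=O(t^{\kappa'+1-\sigma})$ is integrable at $0$. Now (6) proves (10).

Let $u$ have parameter $\infty$. By (5), $y/\bar y_0$ decreases to a limit $\varrho$ as $t\downarrow0$. Then also $u/\bar u_0\to\varrho$, so $\varrho\le1$. The case $\varrho=0$ is excluded by (3) and (10). If $0<\varrho<1$, the right-hand side of (5) is integrable at $0$, and Lemma 1(c) gives $\int_0^1\bar u_0(t)\,t^{-1-1/b}dt<\infty$. As $\bar u_0$ is monotone, this implies $\bar u_0=o(t^{1/b})$, which contradicts (10). So $\varrho=1$, whence $y\ge\bar y_0$ and $u=\bar u_0$.

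*Continuity.* If $w_j\to w$ monotonically, then $\lim_ju_{w_j}$ is a fixed point of $\mathcal T_0$ that lies between $u_{w_j}$ and $u_w$ for every $j$. By the strict order it equals $u_w$. The properties of $\mathcal R$ follow from the formula for $\zeta_u$ and dominated convergence. ∎

## 4 Containment Problems

### 4.1 Critical vaccination rate

By Theorem 1 and Proposition 1, $Z_\infty/n\to\rho(\varepsilon)$ in probability when $m/n\to\varepsilon\in(0,1/2]$.

**Theorem 2.**

*(i) The campaign contains the epidemic if and only if $a>3-\tau$, or $a=3-\tau$ and $\nu\ge\nu_c$.*

*(ii) As $\varepsilon\downarrow0$,*
$$\rho(\varepsilon)\asymp\begin{cases}\varepsilon&\text{if }a>3-\tau,\\ \varepsilon^{\,1-\nu_c/\nu}&\text{if }a=3-\tau,\ \nu>\nu_c,\\ 1/\log(1/\varepsilon)&\text{if }a=3-\tau,\ \nu=\nu_c,\end{cases}$$
*and $\rho(\varepsilon)\to\rho_0>0$ in all other cases.*

*(iii) If $a=3-\tau$, then $\rho_0\asymp\nu_c-\nu$ as $\nu\uparrow\nu_c$.*

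*Proof.* Under (F), Proposition 2 gives $\rho(\varepsilon)\downarrow\rho_0>0$. A diagonal argument, with $m/n\to0$ slowly, shows that containment fails.

Suppose $a>b$. Since $\Phi(0+)>0$, a nonzero solution satisfies $0<\ell(t)\le\ell(0+)\le C\varepsilon$. For $\varepsilon=0$ only the zero solution remains, and Theorem 1 gives containment. For $\varepsilon>0$, (8) gives $\varepsilon\le\rho(\varepsilon)\le C\varepsilon$.

Suppose now $a=b$, and set
$$t_\varepsilon=\varepsilon^{b/(1-b)},\qquad\vartheta=\kappa+1-\frac1b=\frac{1-b}b\Big(\frac{\nu_c}\nu-1\Big).$$
By (3), $u(t)\le Mt^{1/b}$ for $t\ge t_\varepsilon$, with $M$ independent of $\varepsilon$. Take $t_*$ from Lemma 1(c), and let $\varepsilon\ge0$ be small. On $(t_\varepsilon,t_*]$ we have $D(t,u)\asymp u\,t^{-1-1/b}$. On the same interval $\Phi(t)^{1-\varepsilon}\asymp t^\kappa$, because $\varepsilon^{-\varepsilon}$ is bounded. By (7), any nonzero solution has $u\asymp t^{\kappa+1}\ell$ there, and (6) becomes
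$$\frac d{dt}\frac1{\ell(t)}\asymp t^{\vartheta-1},\qquad t_\varepsilon<t\le t_*.\tag{11}$$

If $\varepsilon=0$, the left-hand side is integrable on $(0,t_*]$, so a nonzero solution requires $\vartheta>0$. For $\nu\ge\nu_c$ there is none, and Theorem 1 completes the proof of (i).

If $\varepsilon>0$, then $y(t_\varepsilon)\asymp\varepsilon$, by (3) and the monotonicity of $e^{\omega t}y$. Hence $1/\ell(t_\varepsilon)\asymp t_\varepsilon^\vartheta=\varepsilon^{\nu_c/\nu-1}$. From (8) and (11),
$$\frac1{\rho(\varepsilon)}\asymp t_\varepsilon^\vartheta+\int_{t_\varepsilon}^{t_*}t^{\vartheta-1}dt,$$
which proves (ii).

For (iii), the proof of Lemma 1 shows that $t_*$ and the constants in (8) and (11) can be chosen uniformly for $\nu\in[\nu_c/2,\nu_c]$. The solution $\bar u_0$ has $1/\ell(0+)=0$. Therefore $1/\rho_0\asymp t_*^\vartheta/\vartheta\asymp1/(\nu_c-\nu)$. ∎

### 4.2 Critical number of seeds

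Under (F), the fluid equations allow every final size in $[0,\rho_0]$. The next theorem tells which one occurs.

**Theorem 3.** *Assume (F) and $m=o(n)$. In each of the following cases,*
$$(u^n,\,y^n,\,Z/n,\,Z_\infty/n)\longrightarrow(u_w,\,y_w,\,\zeta_{u_w},\,\mathcal R(w))\quad\text{in law},$$
*for a random parameter $w\in[0,\infty]$.*

*(i) Let $a=3-\tau$ and $\nu<\nu_c$, and suppose that*
$$\frac m{n^\beta}\to x\in[0,\infty],\qquad\beta=\frac{\nu}{\nu+(\tau-2)\nu_c}.$$
*Then $w=(Kx)^{1/\beta}W$, where $\mathbb Ee^{-sW}=e^{-s^\beta}$ and $K\in(0,\infty)$ does not depend on $x$.*

*(ii) Let $0<a<3-\tau$, and suppose that*
$$\frac m{(\log n)^\chi}\to x\in[0,\infty],\qquad\chi=\frac a{b(b-a)}.$$
*Then $\mathbb P(w=0)=e^{-Kx}$ and $\mathbb P(w=\infty)=1-e^{-Kx}$, where*
$$K=\mu\,\big(\nu_c\,\Gamma(1+b)\big)^{1/b}B^\chi.$$

*In both cases, $Z_\infty/n$ converges in probability to $0$ if $x=0$ and to $\rho_0$ if $x=\infty$.*

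The proof is in Sections 7.3 and 7.4.

## 5 Phenomenological Conclusions and Epidemic Analysis

The critical rate has a direct meaning. By (1),
$$\nu_c\,k^{3-\tau}\sim r\,k\sum_{j\ge k}q_j,$$
and the right-hand side is the mean rate at which a node of degree $k$ meets nodes of degree at least $k$. So hubs must be vaccinated faster than they meet larger hubs. In this form the criterion also applies to rates that are not powers.

**Corollary 1.** *Let $(\lambda_k)$ be arbitrary positive vaccination rates, and put $L_k=\lambda_k/(rk\sum_{j\ge k}q_j)$. If $\liminf L_k>1$, the epidemic is contained. If $\limsup L_k<1$, there is $c>0$ such that $\lceil n^{1/(\tau-1)}\rceil$ seeds infect at least $cn$ nodes with probability tending to one.*

*Proof.* In the first case, $(\lambda_k)$ dominates a sequence as in Section 2 with $a=b$ and $\nu>\nu_c$. In the second, it is dominated by one with $a=b$ and $\nu<\nu_c$, for which $\beta<1/(\tau-1)$. Apply monotonicity and Theorems 2 and 3. ∎

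This separates the two strategies compared in [10]. Constant vaccination fails however large its rate, while degree-proportional vaccination succeeds however small $\nu$ is. Both have a finite mean rate per individual.

As $\nu\uparrow\nu_c$ on the line $a=3-\tau$, the outbreak size $\rho_0$ vanishes continuously. The seed exponent, in contrast, tends to $1/(\tau-1)<1$, although no sublinear number of seeds suffices at $\nu_c$. The table shows the different regimes for $\tau=5/2$.

| Vaccination rate $\lambda_k$ | Critical number of seeds | Order of $\rho(\varepsilon)$ |
|---|---|---|
| $\nu k^{1/4}$, any $\nu$ | $(\log n)^2$ | $1$ |
| $\tfrac12\nu_c\sqrt k$ | $\sqrt n$ | $1$ |
| $\nu_c\sqrt k$ | contained | $1/\log(1/\varepsilon)$ |
| $2\nu_c\sqrt k$ | contained | $\sqrt\varepsilon$ |
| $\nu k$, any $\nu$ | contained | $\varepsilon$ |

## 6 Conclusion

On a scale-free configuration multigraph with $2<\tau<3$, a permanent campaign with rates $\nu k^a$ can contain an explosive epidemic without any head start. The boundary is the rate $\nu_ck^{3-\tau}$, which itself succeeds. Below it, the fluid equations no longer determine the outcome, and the number of seeds selects a solution, at random when that number is critical.

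We have not treated campaigns that stop, or the uniform simple graph. For a single seed we have shown that the probability of a large outbreak tends to zero for every $a>0$, but we have not found its rate of decay.

## 7 Proofs

### 7.1 The susceptible population

A susceptible node $v$ is infected at rate $d_v\dot Q_t$. We use Sellke's threshold construction [14]. Given the degrees, attach to each $v>m$ independent exponential variables $V_v$ and $E_v$, of rates $\lambda_{d_v}$ and $d_v$. If $Q$ reaches $E_v$ before time $V_v$, a half-edge of $v$ is matched at that moment to a uniformly chosen free infected half-edge, and $v$ is infected. Otherwise $v$ is vaccinated at time $V_v$. All other transitions use independent clocks.

By lack of memory this gives the process of Section 2. The set of susceptibles is
$$\mathcal S_t=\{v>m:\ V_v>t,\ E_v>Q_t\},$$
and the triples $(d_v,V_v,E_v)_{v>m}$ are i.i.d. Martingales refer to the filtration generated by the degrees and the history of the epidemic.

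We need a standard symmetrization bound.

**Lemma 2.** *If $(A_i,E_i)_{i\le N}$ are i.i.d. pairs of real random variables and $1\le p\le2$, then*
$$\mathbb E\sup_{e\in\mathbb R}\Big|\sum_{i\le N}\big(A_i\mathbf 1_{E_i>e}-\mathbb E[A_i\mathbf 1_{E_i>e}]\big)\Big|\le4\big(N\,\mathbb E|A_1|^p\big)^{1/p}.$$

*Proof.* The left-hand side is at most $2\,\mathbb E\sup_e|\sum_i\epsilon_iA_i\mathbf 1_{E_i>e}|$, where the $\epsilon_i$ are independent signs. Condition on the pairs and order them by $E_i$. Doob's inequality bounds the conditional mean of the supremum by $2(\sum_iA_i^2)^{1/2}\le2(\sum_i|A_i|^p)^{1/p}$. Conclude with Jensen's inequality. ∎

Fix $T\ge1$. The process $X$ jumps by $-2$ at rate $(X-1)\dot Q$, so $e^{2Q}(X-1)$ is a martingale. Its quadratic variation on $[0,T]$ is at most $CX_0$. Lemma 2 gives $X_0=n\mu+O_{\mathbb P}(n^{1/p})$ for $1<p<2-b=\tau-1$. For every such $p$ we obtain
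$$\eta_n:=\sup_{t\le T}\Big|\frac{e^{2Q_t}(X_t-1)}{n\mu}-1\Big|=O_{\mathbb P}(n^{1/p-1}).\tag{12}$$

For a deterministic function $f\ge0$ of at most linear growth, let
$$\hat H_t[f]=\frac1{X_t-1}\sum_{v\in\mathcal S_t}d_vf(d_v),\qquad H[f](t,u)=\sum_{k\ge1}q_kf(k)e^{-\lambda_kt}(1-u)^{k-2},$$
$$\Delta_t[f]=\frac1n\sup_{e\ge0}\Big|\sum_{v>m}d_vf(d_v)\mathbf 1_{V_v>t,\,E_v>e}-(n-m)\mu\sum_kq_kf(k)\exp(-\lambda_kt-ke)\Big|.$$
Take $e=Q_t$. On $\{\eta_n\le1/2\}$ and for $0<t\le T$, this gives
$$\big|\hat H_t[f]-(1-\tfrac mn)H[f](t,u_t^n)\big|\le C\big(\Delta_t[f]+\eta_nH[f](t,0)\big).\tag{13}$$
By Lemma 2, for $1\le p\le2$,
$$\mathbb E\,\Delta_t[f]\le4n^{1/p-1}\Big(\sum_kp_k\,(kf(k))^p\,e^{-\lambda_kt}\Big)^{1/p}.\tag{14}$$

### 7.2 Proof of Theorem 1

*Step 1: Semimartingale decomposition.* Write $\hat h_t=\hat H_t[k\mapsto k-1]$. A firing removes one infected half-edge, and removes a second one with probability $(Y-1)/(X-1)$. It adds $d_v-1$ of them if it hits a susceptible $v$. So the drift of $Y$ is $rY(\hat h-1-\frac{Y-1}{X-1})-\gamma Y$, and
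$$du^n=ry^n\,\frac{n\mu e^{-2Q}}{X-1}\,dt,\qquad dy^n=y^n\Big(r\hat h-\omega+\frac r{X-1}\Big)dt+dM,$$
$$n^{-1}dZ=r\mu(1-u^n)y^n\hat H[1]\,dt+dM',$$
where $M$ and $M'$ are martingales.

Each half-edge enters and leaves the count $Y$ at most once, and the jumps of $Y$ are at most $\max_vd_v+2=o_{\mathbb P}(n)$. Hence $[M]_T\le Cn^{-2}X_0(\max_vd_v+2)$. Also $[M']_T\le1/n$. Doob's inequality, applied conditionally on the degrees, shows that both martingales tend to zero in probability, uniformly on $[0,T]$.

*Step 2: Small times.* The initial values converge in probability to $(0,\varepsilon,\varepsilon)$. On $[0,\delta]$ we have $Q\le2r\delta$. The upward variations of $Y$ and $Z$ on this interval are therefore at most $\sum_{v>m}d_v\mathbf 1_{E_v\le2r\delta}$, whose mean is at most $n\sum_kkp_k(1-e^{-2r\delta k})$. The downward variation of $Y$ has mean at most $(2r+\gamma)\delta\,\mathbb EX_0$. So the oscillation of $(u^n,y^n,Z/n)$ on $[0,\delta]$ tends to zero in probability as $\delta\to0$, uniformly in $n$.

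*Step 3: Tightness and identification.* On $\{\eta_n\le1/2\}$ and for $t\in[\delta,T]$,
$$\hat h_t+\hat H_t[1]\le Cn^{-1}\sum_{v>m}d_v^2\mathbf 1_{V_v>\delta}=O_{\mathbb P}(1),\qquad y^n_t\le CX_0/n=O_{\mathbb P}(1).$$
The three drifts are thus uniformly $O_{\mathbb P}(1)$ on $[\delta,T]$. With Steps 1 and 2, this proves tightness and the continuity of every limit point $(u,y,\zeta)$.

By (12), (13) and (14) with $p=2$, we may replace $\hat H_t[f]$ by $(1-\varepsilon)H[f](t,u^n_t)$ in the drifts, with an error that tends to zero in $L^1[\delta,T]$, in probability. The functions $H[f]$ are continuous on $[\delta,T]\times[0,1-e^{-2rT}]$. Hence $(u,y)$ solves (2), and
$$\dot\zeta=(1-\varepsilon)\,\dot u\sum_kkp_k(1-u)^{k-1}e^{-\lambda_kt},\qquad\zeta(0)=\varepsilon.$$
This means that $\zeta=\zeta_u$.

*Step 4: Final size.* We have $\mathbb E(Z_\infty-Z_T)\le\mathbb E\,\#\{v>m:V_v>T\}\le ne^{-T\inf_k\lambda_k}$. Letting $T\to\infty$ completes the proof. ∎

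### 7.3 The Laplace exponent

We now study the classical equation for the Laplace exponent of a branching process (see [11]), in which only the births are retained:
$$\dot z_t=-\psi_t(z_t)\quad(0\le t\le1),\qquad\psi_t(z)=r\sum_kq_ke^{-\lambda_kt}\big(1-e^{-(k-1)z}\big).\tag{15}$$
The function $\psi_t(z)$ is bounded, decreasing in $t$ and concave in $z$. It is locally Lipschitz in $z>0$, uniformly in $t$. By Lemma 1(a),
$$rh(t,0)z-Ct^{-\sigma}z^2\le\psi_t(z)\le rh(t,0)z.$$
So a solution that is positive at one time exists and is positive on $[0,1]$, and two such solutions do not cross. In particular, $z_1\to0$ if and only if $z_0\to0$.

The same bounds give $-Ct^{-\sigma}/\Phi(t)\le\frac d{dt}\frac1{z_t\Phi(t)}\le0$. We integrate over $[t,1]$ and use that $\Phi$ is increasing with $\Phi(1)=1$. For $a\le b$ this yields
$$0\le\frac1{z_t}-\frac{\Phi(t)}{z_1}\le Ct^{1-\sigma}.\tag{16}$$

**Lemma 3.** *Let $A=\nu_c\Gamma(1+b)$, and let $z_1\to0$. If $a=b$, then $z_0\sim K_0z_1^\beta$ for some $K_0\in(0,\infty)$. If $a<b$, then $z_0\sim A^{1/b}\big(B/\log(1/z_1)\big)^\chi$.*

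*Proof.* By (1) and dominated convergence, as $z\to0$ and uniformly for bounded $tz^{-a}$,
$$\psi_t(z)=z^{1-b}\big(\Psi(tz^{-a})+o(1)\big),\qquad\Psi(s)=(1-b)\nu_c\int_0^\infty v^{b-2}e^{-\nu sv^a}(1-e^{-v})\,dv.\tag{17}$$
The function $\Psi$ is continuous, and $\Psi(0)=A/b$.

*Case $a=b$.* Let $\varphi$ solve $\dot\varphi=-\varphi^{1-b}\Psi(s\varphi^{-b})$ with $\varphi(0)=1$. We have
$$\varphi^{1-b}\Psi(s\varphi^{-b})=(1-b)\nu_c\int_0^\infty v^{b-2}e^{-\nu sv^b}(1-e^{-\varphi v})\,dv\le\frac{\kappa\varphi}s,$$
and this expression is locally Lipschitz in $\varphi>0$, uniformly in $s$. So $\varphi$ is well defined and stays in $(0,1]$. By (17) and Gronwall's lemma, $z_{sz_0^b}/z_0\to\varphi(s)$ for each $s>0$.

Multiply (16) by $z_0$ and take $t=sz_0^b$. Since $\Phi(t)\sim\phi t^\kappa$ and $1-\sigma=-1/b$, all limit points of $\phi z_0^{1+b\kappa}/z_1$ lie in
$$\Big[s^{-\kappa}\Big(\frac1{\varphi(s)}-Cs^{-1/b}\Big),\ \frac{s^{-\kappa}}{\varphi(s)}\Big].$$
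This holds for every $s$. For large $s$ the left endpoint is positive, and the length tends to zero as $s\to\infty$. So the ratio has a finite positive limit. It remains to note that $1+b\kappa=1/\beta$.

*Case $a<b$.* Put $\theta=z_0^b/A$. We must show that $\log(1/z_1)\sim B\theta^{1-b/a}$. Fix $\eta\in(0,1/2)$.

From $\psi_t\le\psi_0$ and (17) we get $\frac d{dt}z_t^b\ge-A-o(1)$. Hence $z_{(1-\eta)\theta}\ge cz_0$, with $c$ depending on $\eta$. The first inequality in (16) gives
$$z_1\ge cz_0\,\Phi((1-\eta)\theta).$$

For the converse, choose $a'\in(a,b)$ and let $z_*=\theta^{1/a'}$. If $t\le2\theta$ and $z_t\ge z_*$, then $tz_t^{-a}\le2\theta^{1-a/a'}\to0$, so $\frac d{dt}z_t^b=-A+o(1)$. Therefore $z_{(1+\eta)\theta}\le z_*$ for small $z_0$. On $[(1+\eta)\theta,2\theta]$, concavity and (17) give
$$\psi_t(z_t)/z_t\ge\psi_t(z_*)/z_*\ge c\,\theta^{-b/a'}.$$
At $t=(1+2\eta)\theta$ we thus have $1/z_t\ge\exp(c\eta\,\theta^{1-b/a'})\ge1+Ct^{1-\sigma}$ for small $\theta$. The second inequality in (16) gives
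$$z_1\le\Phi((1+2\eta)\theta).$$

Since $\log(1/z_0)=o(\theta^{1-b/a})$, the claim follows from Lemma 1(b) on letting $\eta\to0$. ∎

### 7.4 Proof of Theorem 3

By Theorem 1 and Proposition 2, every subsequential limit is described by a random parameter $w$. We only have to identify its law.

Assume first that $0<x<\infty$, so that $m\to\infty$. Fix $s>0$, on which the constants below may depend. Let $z$ solve (15) with $z_1=s/(n\mu)$, and set
$$P_t=e^{-z_tY_t}.$$
Since $Y_0/m\to\mu$ in probability, Lemma 3 gives $z_0\asymp1/m$ and
$$\lim_n\mathbb EP_0=\begin{cases}e^{-Kxs^\beta}&\text{in case (i), with }K=K_0\mu^{1-\beta},\\ e^{-Kx}&\text{in case (ii).}\end{cases}\tag{18}$$
We will show that $P$ is almost a martingale on a small fixed interval $[0,\delta]$, with $\delta\le1$.

As $\psi_t(z)\le Cz^{1-b}$, we can choose $t_n\asymp m^{-b}$ such that $z_t\ge z_0/2$ for $t\le t_n$. In case (ii), $m$ and $1/t_n$ are bounded by powers of $\log n$. In case (i), the condition $\nu<\nu_c$ gives
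$$\beta<\frac1{2-b},\qquad\text{and so}\qquad\frac{m^{2-b}}n\to0.\tag{19}$$

*Step 1: The drift of $P$.* Let
$$f_t(k)=\frac{1-e^{-(k-1)z_t}}{z_t}\le\min\Big(k-1,\frac1{z_t}\Big),\qquad\text{so that}\qquad\psi_t(z_t)=rz_tH[f_t](t,0).$$
The time derivative of $z$ contributes $rz_tY_tP_tH[f_t](t,0)$ to the drift.

A firing changes $Y$ by $J-j$, where $j\in\{1,2\}$, and $J=d_v-1$ if a susceptible $v$ is hit, while $J=0$ otherwise. Since $e^{-z(J-j)}=e^{-zJ}+O(z)$, firings contribute $rz_tY_tP_t(-\hat H_t[f_t]+O(1))$.

If the infected node $v$ has $Y^v$ free half-edges, recoveries contribute
$$\gamma P_t\sum_v(e^{z_tY^v}-1)\le\gamma P_t(e^{z_tY_t}-1)\le\gamma.$$

Using $z_tY_tP_t\le1$, we find that the drift $\mathcal D_t$ of $P$ satisfies $|\mathcal D_t|\le C+r\mathcal E_t+r\mathcal E'_t$, where
$$\mathcal E_t=\big|\hat H_t[f_t]-H[f_t](t,u_t^n)\big|,\qquad\mathcal E'_t=z_tY_tP_t\,\big(H[f_t](t,0)-H[f_t](t,u_t^n)\big).$$
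The first error comes from sampling fluctuations, and the second from the depletion of susceptibles.

*Step 2: Fluctuations.* We claim that $\int_0^1\mathcal E_t\,dt\to0$ in probability. By (15),
$$r\int_0^1H[f_t](t,0)\,dt=\log(z_0/z_1)=O(\log n),$$
and $(\eta_n+m/n)\log n\to0$ in probability. By (13), it remains to bound $\int_0^1\Delta_t[f_t]\,dt$.

On $[0,t_n]$ we use $f_t\le Cm$ and (14) with $1<p<2-b$. On $[t_n,1]$ we use $f_t(k)\le k$, (14) with $p=2$, and Lemma 1(a). This gives
$$\mathbb E\int_0^1\Delta_t[f_t]\,dt\le Cm^{1-b}n^{1/p-1}+Cn^{-1/2}\,t_n^{1-(2+b)/(2a)}.$$
Both terms vanish in case (ii). In case (i), the first vanishes by (19) if $p$ is close enough to $2-b$, and the second is of order $(m^{2-b}/n)^{1/2}\to0$.

*Step 3: A bound on $u^n$.* Let $\Lambda=\sum_{t\le\delta}(Y_{t-}-Y_t)^+/Y_{t-}$, the sum being over the jumps of $Y$. Its compensator grows at rate at most $2r+\gamma$. So the event
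$$\Omega=\{\Lambda\le1/2,\ \eta_n\le1/2\}$$
has probability at least $1-C\delta-o(1)$. On $\Omega$ we have $Y_t\ge(1-\Lambda)Y_{t'}\ge Y_{t'}/2$ for $t'\le t\le\delta$, and $X_t-1\ge cn$. Therefore
$$u_t^n\le Q_t\le C\,t\,Y_t/n,\qquad t\le\delta.\tag{20}$$

*Step 4: Depletion.* We work on $\Omega$. Note that $f_t(1)=0$, and that $1-(1-u)^{k-2}\le\min(1,ku)$ for $k\ge2$. Lemma 1(a) gives
$$H[f_t](t,0)-H[f_t](t,u)\le C\min\big(u^{1-b}/z_t,\ u\,t^{-\sigma}\big).$$

For $t\le t_n$ we use the first bound and (20):
$$\mathcal E'_t\le C\,(z_tY_t)^{2-b}P_t\;z_t^{-(2-b)}(t/n)^{1-b}\le Cm^{2-b}(t/n)^{1-b}.$$
Hence $\int_0^{t_n}\mathcal E'_t\,dt\le C(m^{2-b}/n)^{1-b}\to0$.

For $t_n\le t\le\delta$ we use the second bound, (20) and (16):
$$\mathcal E'_t\le C\,(z_tY_t)^2P_t\,\frac{t^{1-\sigma}}{nz_t}\le C\,t^{1-\sigma}\Phi(t)+Cn^{-1}t^{2-2\sigma}.$$
Since $\sigma>2$, we get $\int_{t_n}^\delta\mathcal E'_t\,dt\le CG(\delta)+Cn^{-1}t_n^{3-2\sigma}$, with $G$ as in (9). The last term vanishes in case (ii), and in case (i) it is of order $m^{2-b}/n\to0$.

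*Step 5: The law of $w$.* By Steps 1–4, there is a constant $C_1$ such that the stopping time
$$S=\inf\Big\{t:\int_0^t|\mathcal D_{t'}|\,dt'\ge C_1\big(\delta+G(\delta)\big)\Big\}$$
satisfies $\mathbb P(S<\delta)\le C\delta+o(1)$. Optional stopping gives $|\mathbb EP_{\delta\wedge S}-\mathbb EP_0|\le C_1(\delta+G(\delta))$. Since $0\le P\le1$,
$$\limsup_n|\mathbb EP_\delta-\mathbb EP_0|\le C\big(\delta+G(\delta)\big).\tag{21}$$

By (16), $n\mu z_\delta\to s/\Phi(\delta)$. Also $Y_\delta/(n\mu)=(1-u^n_\delta)y^n_\delta$. Along a convergent subsequence, therefore,
$$\mathbb EP_\delta\to\mathbb E\exp\Big(-s\,(1-u_w(\delta))\,\frac{y_w(\delta)}{\Phi(\delta)}\Big).$$
As $\delta\to0$, the right-hand side tends to $\mathbb Ee^{-sw}$, with the convention $e^{-\infty}=0$. By (21), $\mathbb Ee^{-sw}$ equals the limit in (18) for every $s>0$.

In case (i) this is the Laplace transform of $(Kx)^{1/\beta}W$. In case (ii) it does not depend on $s$, so $w\in\{0,\infty\}$ almost surely and $\mathbb P(w=0)=e^{-Kx}$. The law of $w$ is the same for all subsequences, so the whole sequence converges.

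*Step 6: The cases $x=0$ and $x=\infty$.* Let $w_{x'}$ be the parameter just found for $x'\in(0,\infty)$, and let $w$ describe a subsequential limit. If $x=0$, monotonicity in the number of seeds shows that $\mathcal R(w)$ is stochastically smaller than $\mathcal R(w_{x'})$ for every $x'$. As $x'\to0$ we have $w_{x'}\to0$ in probability. Since $\mathcal R$ is continuous and strictly increasing, $w=0$ almost surely. If $x=\infty$, the reverse comparison with $x'\to\infty$ gives $w=\infty$. ∎
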